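# The frequency of belief patterns with identically distributed evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian decision-maker who stops reading costly evidence can look biased to an observer who has read all of it. This paper determines how often this can happen when there are two states and the evidence consists of $n\ge2$ conditionally independent and identically distributed components, each of accuracy $\theta\in(1/2,1)$. No symmetry is assumed. In either state, confirmatory patterns, disproving patterns, overreaction, and polarization each have probability at most the maximum of $y-y^n$ over $0\le y\le 2(1-\theta)$. The probability that one of the first three occurs is at most the maximum of $2y-y^2-y^n$ over the same range. With suitable signals, priors, and costs, optimal behavior approaches each bound in one of the states. The main tool is a sharp inequality for random walks: with arbitrary i.i.d. steps, the probability of taking both signs within $n$ steps is at most $(n-1)\,n^{-n/(n-1)}$.

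## 1 Introduction

People often respond to a body of evidence in ways that the evidence, taken as a whole, does not support. Vaccari (2024) shows that costly processing can produce such responses without any error of inference. His decision-makers receive a signal with two binary and symmetric components, and must pay to read the second. An observer who overlooks this cost sees them move against the evidence, overreact to it, or polarize.

In that model, each of these patterns requires the two components to differ in quality. Confirmatory patterns, disproving patterns, and polarization need the costly component to be the more precise one. Overreaction needs it to be the less precise one. With equal precisions, all four disappear. This raises a question: how much apparent bias can processing costs generate when the unread evidence is of exactly the same kind as the evidence that was read?

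This paper answers the question for two states and $n$ conditionally independent and identically distributed (i.i.d.) components with an arbitrary distribution. All four patterns can occur, and they share the same least upper bound on their probability in a given state:
$$\max_{0\le y\le 2(1-\theta)}\,(y-y^n).$$
Here $\theta$ is the probability of a correct guess based on one component and an even prior. The bound is at most one half for every accuracy exactly when $n\le4$, and for every length exactly when $\theta\ge3/4$.

A second result gives the least upper bound on the probability that one decision-maker displays any of the three individual patterns. For $n\ge3$ and suitable component-specific costs, it is approached by a decision-maker who accepts a favorable first component and scrutinizes an unfavorable one.

Both results come from an extremal problem for random walks. The question is which step distribution makes a walk most likely to take both signs within $n$ steps. The first part of the paper finds the maximal probability and, for $n\ge3$, characterizes the maximizers, which are never symmetric. The second part applies this to beliefs.

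The closest work is Vaccari (2024), whose definitions I adopt. He bounds the probability of polarization by one half in his model, and gives conditions under which the other patterns arise. Sequential reading is the sampling problem of Wald (1947). Calvert (1985), Suen (2004), Che and Mierendorff (2019), and Nimark and Sundaresan (2019) obtain confirmation or polarization from a rational choice among information sources, whereas here the source is fixed. Rabin and Schrag (1999) model an actual misperception of signals. Danenberg (2026) shows that, with a multidimensional state, Bayesians can polarize with high probability even when they read the same signal.

The probabilistic analysis starts from the identities of Sparre Andersen (1954). They imply that a walk with symmetric, atomless steps takes both signs with probability $1-2\binom{2n}{n}4^{-n}$. Berger and Béthencourt (2023) and Iľkovič and Yan (2026) give optimal bounds on the probability of keeping one sign when steps are exchangeable and sign-invariant. Kabluchko, Vysotsky, and Zaporozhets (2017) extend the symmetric formula to higher dimensions.

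Without symmetry, the classical identities immediately bound the probability of taking both signs by $1-1/n$. Siegmund-Schultze and von Weizsäcker (2007) bound the probability of a crossing at a given date. To my knowledge, the exact maximum over all step distributions is new. It contrasts with the case of independent random points, where, among absolutely continuous laws, symmetric ones maximize the probability of surrounding the origin (Wagner and Welzl, 2001).

### 1.1 An introductory example

A product is either sound (state $A$) or faulty (state $B$). A report lists five independent inspections. A sound product passes every inspection, while a faulty one fails each with probability $1/3$. One inspection therefore has accuracy $\theta=2/3$. The first result is free, and each further result costs $1/25$ to read. A correct guess of the state pays $1$.

Decision-makers $H$ and $L$ assign prior probabilities $0.9$ and $0.3$ to $A$. Suppose that the first inspection is a pass. Then $H$ moves to $27/29$. Only a failure could change her guess, and each further result shows one with probability at most $2/87<1/25$. She stops reading.

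For $L$, the gross value of reading the rest of the report after one, two, three, and four passes is about $0.27$, $0.34$, $0.23$, and $0.11$. Each value exceeds the cost of doing so. She reads until she finds a failure or reaches the end.

In state $B$, the report opens with a pass and contains a later failure with probability
$$\frac23-\Big(\frac23\Big)^5=\frac{130}{243}\approx0.535 .$$
In that event, $H$ grows more confident that the product is sound while holding a report that proves it faulty. Meanwhile, $L$ becomes certain that it is faulty. Thus, in this state, apparent confirmation bias and polarization both occur more often than not.

Proposition 2 shows that no signal with five i.i.d. components of accuracy $2/3$ produces either pattern more often, whatever the priors and costs.

## 2 The model

### 2.1 Set-up

The state is $\omega\in\{A,B\}$. A decision-maker (DM) assigns prior probability $p\in(0,1)$ to $A$ and must guess the state. She earns $1$ if she is right and $0$ otherwise.

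She holds a signal $\sigma=(\sigma_1,\dots,\sigma_n)$, with $n\ge2$. Given $\omega$, the components are independent and have a common density $f_\omega$ with respect to some measure. I write $P_\omega$ for probabilities in state $\omega$. The *accuracy* of a component is
$$\theta:=\frac12\int\max\{f_A,f_B\},$$
and I assume $1/2<\theta<1$. For a binary symmetric component, $\theta$ is the usual precision.

The DM reads the components in order. The first is free, and component $k\ge2$ costs $c_k>0$. A *reading rule* is a possibly randomized stopping time $\tau\in\{1,\dots,n\}$. It is *optimal* if, followed by the best guess, it maximizes her expected payoff net of costs. Her posterior on $A$ when she stops is $p(\sigma)$. The posterior she would hold after reading everything is $p_\sigma$. When there are two DMs, they hold the same signal and differ only in their priors.

Define the *weight* of a component, and the total weights up to and after position $k$, by
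$$X_k:=\log\frac{f_A(\sigma_k)}{f_B(\sigma_k)},\qquad S_k:=X_1+\dots+X_k,\qquad R_k:=X_{k+1}+\dots+X_n .$$
Conclusive realizations are allowed. The sums are well defined because, almost surely, $X_k>-\infty$ in state $A$ and $X_k<+\infty$ in state $B$. If $\ell=\log\frac{p}{1-p}$, then $p(\sigma)$ has log-odds $\ell+S_\tau$, and $p_\sigma$ has log-odds $\ell+S_n$.

### 2.2 Discussion of the model

Relative to Vaccari (2024), the model allows any number of components and any distribution, but requires that distribution to be the same for all components. Neither model contains the other. The i.i.d. case describes repeated trials, as well as laboratory experiments in which balls are drawn from an urn with replacement.

Some restriction of this kind is needed. If the first component almost always leans slightly toward $A$ and the second reveals the state, then a DM who skips the second almost always moves against the evidence in state $B$.

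The upper bounds below hold for every reading rule. An observer can therefore apply them without knowing payoffs or costs. Optimality matters only in showing that the bounds cannot be lowered.

## 3 Fluctuations of the evidence

This section studies how often the accumulated evidence favors each state at some point. Section 3.1 treats an arbitrary random walk, and Section 3.2 brings in the accuracy of the components.

### 3.1 Changes of side

Let $X_1,X_2,\dots$ be any i.i.d. variables with values in $(-\infty,+\infty]$ and partial sums $S_k$. Set $a_0=b_0=1$ and
$$a_k:=P(S_1\ge0,\dots,S_k\ge0),\qquad b_k:=P(S_1<0,\dots,S_k<0).$$
The walk *changes side* within $n$ steps if some $S_k$ with $1\le k\le n$ is nonnegative and another is negative. This has probability $1-a_n-b_n$. For $r\in[0,1]$, define
$$\Phi_n(r):=\max_{0\le y\le r}(y-y^n),\qquad y_n:=n^{-1/(n-1)},\qquad M_n:=(n-1)\,n^{-n/(n-1)} .$$
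Thus $\Phi_n(r)=r-r^n$ for $r\le y_n$, and $\Phi_n(r)=M_n$ for $r\ge y_n$.

**Proposition 1.** *For every $n\ge2$ and every step distribution,*
$$1-a_n-b_n\ \le\ \Phi_n\big(1-\max\{a_n,b_n\}\big)\ \le\ M_n .$$
*For $n\ge3$, the equality $1-a_n-b_n=M_n$ holds if and only if*
$$a_1=a_{n-1}=1-y_n\qquad\text{or}\qquad b_1=b_{n-1}=1-y_n .$$

The proof is in Appendix A.2. The value $M_n$ is attained by steps equal to $1$ with probability $y_n$ and to $-n$ otherwise. Such a walk takes both signs exactly when its first step is positive and some later step is negative.

The equality conditions say that every maximizer is lopsided in this way. Steps on one side have probability $1-y_n<1/2$, and an opening step on that side is almost surely not undone by the next $n-2$ steps. A nondegenerate symmetric walk meets neither condition, because it has $a_1\ge1/2$ and $b_2<b_1$.

### 3.2 The role of accuracy

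Return now to the weights of Section 2. Accurate components keep the evidence on the side of the true state with a probability that does not vanish as the signal grows longer.

**Lemma 1.** *In state $A$, $a_k\ge2\theta-1$ for every $k$.*

*Proof.* Let $N_j$ be the event that $j$ is the first index with $S_j<0$. On $N_j$, the first $j$ components are more likely in state $B$ than in state $A$. Hence $P_A(N_j)\le P_B(N_j)$. The events $N_2,N_3,\dots$ are disjoint subsets of $\{X_1\ge0\}$, so
$$1-a_k\le P_A(X_1<0)+P_B(X_1\ge0)=\int\min\{f_A,f_B\}=2(1-\theta).\qquad\blacksquare$$

## 4 Analysis of belief patterns

Section 4.1 translates the patterns into conditions on weights. Section 4.2 bounds the frequency of each pattern, and Section 4.3 bounds the combined frequency of the individual ones.

### 4.1 Definitions and an intermediate result

The following notions are those of Vaccari (2024).

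**Definition 1.** A DM with $p>1/2$ displays a *confirmatory pattern* (CB) if $p_\sigma<p<p(\sigma)$, and a *disproving pattern* (DB) if $p(\sigma)<p<p_\sigma$. For $p<1/2$ the two conditions are interchanged. A DM *overreacts* (OR) if $p_\sigma$ lies strictly between $p$ and $p(\sigma)$. She *underreacts* if $p(\sigma)$ lies strictly between $p$ and $p_\sigma$. Two DMs *polarize* (PB) if their beliefs move in opposite directions and the distance between them grows.

Call two quantities *opposed* if one is strictly positive and the other strictly negative.

**Lemma 2.** *Under CB, DB, or PB, two of the sums $S_1,\dots,S_n$ are opposed. Under OR, two partial sums of the reversed sequence $X_n,\dots,X_1$ are opposed. Under CB, DB, or OR, we have $\tau<n$, and $S_\tau$ and $R_\tau$ are opposed.*

*Proof.* Polarization of DMs $i$ and $j$ requires $S_{\tau_i}$ and $S_{\tau_j}$ to be opposed. CB and DB require $S_\tau$ and $S_n=S_\tau+R_\tau$ to be opposed, and then so are $S_\tau$ and $R_\tau$. OR means that $0<S_n<S_\tau$ or $S_\tau<S_n<0$. In both cases $R_\tau$ is opposed to $S_\tau$ and to $S_n$. Finally, $R_\tau$ and $S_n$ are partial sums of the reversed sequence. $\blacksquare$

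### 4.2 The frequency of a single pattern

The four patterns describe different behavior, yet they have the same limit on their frequency.

**Proposition 2.** *Fix $n\ge2$, $\theta\in(1/2,1)$, and one of the patterns CB, DB, OR, and PB.*

*i) For all signals of accuracy $\theta$, all priors, and all reading rules, the pattern has probability at most $\Phi_n(2-2\theta)$ in each state.*

*ii) There are signals of accuracy $\theta$, priors, and equal costs $c_2=\dots=c_n>0$ under which optimal reading produces the pattern in state $B$ with probability arbitrarily close to $\Phi_n(2-2\theta)$.*

*iii) If the accuracy may also be chosen, this probability can be brought arbitrarily close to $M_n$ in both states at once.*

The proof is in Appendix A.3. By parts i) and iii), $M_n$ is the least upper bound on the ex-ante probability of each pattern, whatever the observer's prior.

The function $\Phi_n(r)$ is nondecreasing in $n$ and tends to $r$. Moreover, $M_4<1/2<M_5$. This yields two thresholds.

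**Corollary 1.** *Under optimal reading, each of the four patterns has probability at most $1/2$ in both states for all signals of length $n$, priors, and costs if and only if $n\le4$. The same holds for all signals of accuracy $\theta$, of any length, if and only if $\theta\ge3/4$.*

To see what asymmetry contributes, call the components *symmetric* if $X_1$ in state $A$ has the same distribution as $-X_1$ in state $B$. The next benchmark follows directly from Sparre Andersen's identities (Appendix A.1).

**Lemma 3.** *With symmetric components, each of the four patterns has probability at most $1-2\binom{2n}{n}4^{-n}$ in each state.*

For long signals, this bound falls short of one by about $2/\sqrt{\pi n}$, whereas $1-M_n\sim(\log n)/n$. Table 1 compares the two for several lengths.

### 4.3 Apparent misreading and disconfirmation

An observer may record any belief revision that goes in the wrong direction or too far, without distinguishing among the patterns.

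**Definition 2.** A DM *appears to misread* the signal if she displays CB, DB, or OR.

Adding the bounds of Proposition 2 soon gives a number above one. The exact limit is described by
$$\Psi_n(r):=\max_{0\le y\le r}\,(2y-y^2-y^n).$$

**Proposition 3.** *Fix $n\ge2$ and $\theta\in(1/2,1)$.*

*i) For all signals of accuracy $\theta$, all priors, and all reading rules, a DM appears to misread with probability at most $\Psi_n(2-2\theta)$ in each state.*

*ii) There are signals of accuracy $\theta$, priors $p>1/2$, and component-specific costs under which optimal reading brings this probability arbitrarily close to $\Psi_n(2-2\theta)$ in state $B$. For $n\ge3$, these DMs pay for the second component if and only if the first favors $B$.*

*iii) If the accuracy may also be chosen, the probability can be brought arbitrarily close to $\Psi_n(1)$ in both states at once.*

The proof is in Appendix A.4. The behavior in part ii) is what Vaccari (2024) calls *disconfirmation*, and it exposes the DM to two patterns. After a mildly favorable opening she stops, and appears to confirm her prior if bad news follows. After an unfavorable opening she reads on but skips the last component, and appears to overreact if that component is mildly favorable. In the limit, these events have probabilities $y-y^n$ and $(1-y)y$.

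| $n$ | 2 | 3 | 4 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|
| One pattern, symmetric components (Lemma 3) | 0.250 | 0.375 | 0.453 | 0.508 | 0.648 | 0.841 |
| One pattern, $M_n$ | 0.250 | 0.385 | 0.472 | 0.535 | 0.697 | 0.905 |
| Apparent misreading, $\Psi_n(1)$ | 0.500 | 0.631 | 0.711 | 0.764 | 0.884 | 0.985 |

*Table 1: Upper bounds when accuracy is unrestricted. The last two rows are least upper bounds.*

## 5 Concluding remarks

Processing costs can generate apparent bias even when all pieces of evidence are of the same kind. With two states and i.i.d. components, the length and accuracy of the signal place an exact limit on how often they can do so in a given state.

The limits are testable without observing costs or what was read. For example, with components of accuracy $0.9$, no reading rule produces a confirmatory pattern with probability above $0.2$, however long the signal. A higher probability would call for a different explanation, such as an error in inference.

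The bounds are worst cases, and the constructions that approach them use tailored costs and, in some cases, extreme priors. This paper does not determine the largest frequency for given priors of the DMs. Nor does it determine the largest ex-ante frequency when both the accuracy and an interior prior of the observer are fixed.

## A Appendix

### A.1 Sparre Andersen's identities and proof of Lemma 3

In the setting of Section 3.1, let $q_k:=P(S_k\ge0)$. The only outside result used in the proofs is the following (Sparre Andersen, 1954; Feller, 1971, Section XII.7). For i.i.d. real steps, as power series in $t$,
$$a(t):=\sum_{k\ge0}a_kt^k=\exp\sum_{k\ge1}\frac{q_k}{k}t^k,\qquad b(t):=\sum_{k\ge0}b_kt^k=\exp\sum_{k\ge1}\frac{1-q_k}{k}t^k. \tag{1}$$

The identities extend to steps in $(-\infty,+\infty]$. To see this, replace each step by $\min\{X_k,C\}$ and let $C\to\infty$. For each outcome, the first $k$ partial sums eventually have their original signs, so $a_k$, $b_k$, and $q_k$ converge.

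By definition, $(a_k)$ and $(b_k)$ are nonincreasing, and
$$q_k\ge a_k\ge q_1^k,\qquad 1-q_k\ge b_k\ge(1-q_1)^k. \tag{2}$$
These facts and (1) are preserved when $(a_k,q_k)$ and $(b_k,1-q_k)$ are interchanged. I call this *exchanging sides*.

Let $g_k:=b_{k-1}-b_k\ge0$ and $g(t):=\sum_{k\ge1}g_kt^k$. Multiplying the identities in (1) gives $a(t)b(t)=1/(1-t)$. Therefore
$$1-g(t)=(1-t)\,b(t)=\frac1{a(t)}. \tag{3}$$

*Proof of Lemma 3.* Consider state $A$. The likelihood ratio is below one on $\{S_k<0\}$, so symmetry gives
$$P_A(S_k<0)\le P_B(S_k<0)=P_A(S_k>0).$$
Hence $q_k\ge1/2$. By (1),
$$a(t)+b(t)=\frac{2}{\sqrt{1-t}}\,\cosh\sum_{k\ge1}\frac{q_k-1/2}{k}t^k .$$
The last factor has constant term one and nonnegative coefficients. Thus $a_n+b_n\ge2\binom{2n}{n}4^{-n}$. The reversed sequence of weights has the same distribution as the original one, so Lemma 2 gives the claim. State $B$ follows by relabeling the states. $\blacksquare$

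### A.2 Proof of Proposition 1

The proof writes $a_n+b_n$ as $1-y+y^n$ plus a remainder, for a free parameter $y$. It then chooses $y$ so that every term of the remainder is nonnegative.

**Step 1: an identity.** For $y\in[0,1]$, let $d_j=d_j(y)$ be the coefficients of $d(t):=(1-g(t))/(1-yt)$. Then $d_0=1$ and
$$d_j(y)=y^j-\sum_{i=1}^jg_i\,y^{j-i}. \tag{4}$$
By (3), $a(t)d(t)=1/(1-yt)$ and $b(t)=d(t)(1-yt)/(1-t)$. Comparing coefficients,
$$\sum_{j=0}^kd_j\,a_{k-j}=y^k,\qquad b_k=d_k+(1-y)\sum_{j=0}^{k-1}d_j. \tag{5}$$
Take $k=n$, solve the first equation for $a_n$, and add the second. The terms in $d_n$ cancel, leaving
$$a_n+b_n=1-y+y^n+\sum_{j=1}^{n-1}d_j(y)\,(z_j-y),\qquad z_j:=1-a_{n-j}. \tag{6}$$

**Step 2: the sign of each term.** For $y>0$,
$$\frac{d_j(y)}{y^j}=1-\sum_{i=1}^jg_i\,y^{-i}.$$
This expression is nondecreasing in $y$, nonincreasing in $j$, and equal to $b_j\ge0$ at $y=1$. Define
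$$x_j:=\inf\{y\in(0,1]:d_j(y)\ge0\}.$$
By continuity, and because $d_j(0)=-g_j\le0$, we have $d_j\le0$ on $[0,x_j]$ and $d_j\ge0$ on $[x_j,1]$.

It follows that the $j$th term of the sum in (6) is nonnegative whenever $y$ lies between $x_j$ and $z_j$. Both factors are nonnegative if $x_j\le y\le z_j$, and both are nonpositive if $z_j\le y\le x_j$.

**Step 3: a common choice of $y$.** The two sequences of endpoints move in opposite directions:
$$x_1\le\dots\le x_{n-1},\qquad z_1\ge\dots\ge z_{n-1}.$$
Set
$$y:=\max_{1\le i\le n-1}\min\{x_i,z_i\}.$$
Fix $j$. Clearly $y\ge\min\{x_j,z_j\}$. Also, $x_i\le x_j$ when $i\le j$, and $z_i\le z_j$ when $i\ge j$. Hence $y\le\max\{x_j,z_j\}$. So $y$ lies between $x_j$ and $z_j$ for every $j$, and (6) gives
$$1-a_n-b_n\le y-y^n .$$
Since $y\le z_1\le1-a_n$, the right side is at most $\Phi_n(1-a_n)$. Exchanging sides gives the bound $\Phi_n(1-b_n)$. This proves the inequality.

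**Step 4: equality.** Let $n\ge3$ and $1-a_n-b_n=M_n$. Then the $y$ of Step 3 equals $y_n$, and every term of the sum in (6) vanishes. Since $g_1=a_1$, the terms $j=1$ and $j=n-1$ give
$$(y-a_1)(1-y-a_{n-1})=0,\qquad d_{n-1}\,(1-y-a_1)=0. \tag{7}$$
We have $y>1/2$ because $2^{n-1}>n$. We also have $y^{n-1}=1/n<1-y$, because $(1-1/n)^{n-1}>1/e>1/n$.

If $a_1=1-y$, then $y-a_1>0$, and (7) gives $a_{n-1}=1-y$. This is the first condition.

Otherwise $d_{n-1}=0$, and Step 2 gives $d_j\ge0$ for all $j\le n-1$. By (5), $a_{n-1}\le y^{n-1}<1-y$. Then (7) forces $g_1=a_1=y$. By (4), $d_{n-1}=0$ now implies $g_2=\dots=g_{n-1}=0$. Hence $b_1=b_{n-1}=1-y$, which is the second condition.

Conversely, the second condition makes $d_j(y_n)=0$ for $1\le j\le n-1$, so (6) gives equality. The first condition is handled by exchanging sides. $\blacksquare$

### A.3 Proof of Proposition 2

**Part i).** Consider state $A$. The sequence of weights and its reversal have the same distribution. By Lemma 2, each pattern therefore has probability at most $1-a_n-b_n$. Proposition 1 and Lemma 1 bound this by $\Phi_n(2-2\theta)$. Relabeling the states changes the sign of every weight, and preserves both $\theta$ and the sign conditions in Lemma 2. The bound thus holds in state $B$ as well.

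**Part ii).** Let $\delta:=2\theta-1$, fix $y\in(0,1-\delta)$, and take $0<\eta<\min\{\delta,\,1-y-\delta\}$. Each component takes three values, with the following probabilities and weights.

| | $\alpha$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| State $A$ | $y+\eta$ | $1-y-\eta-\delta$ | $\delta$ |
| State $B$ | $y$ | $1-y-\eta$ | $\eta$ |
| Weight | $\varepsilon$ | $-K$ | $L$ |

The accuracy is $(1+\delta)/2=\theta$, and $\varepsilon,K,L>0$. As $\eta\to0$, we have $\varepsilon\to0$ and $L\to\infty$, while $K$ has a finite positive limit. Take $\eta$ small enough that
$$2n\varepsilon<K\qquad\text{and}\qquad 2nK<L. \tag{8}$$

Fix a prior. Call a history of components *open* if some completion gives a posterior strictly above $1/2$ and another gives a posterior strictly below it. Call it *settled* if all completions give posteriors strictly on the same side of $1/2$.

At a settled history, every optimal rule stops. At an open history, reading all remaining components has strictly positive gross value, since every completion has positive probability. There are finitely many histories. Hence, for any finite set of priors, a small enough common cost $c>0$ makes every optimal rule continue at every open history.

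Apply this to four values of the prior log-odds $\ell$, using (8).

- If $\ell=\pm(n+1)L$, every history is settled. Thus $\tau=1$.
- If $\ell=-L/2$, the final log-odds are negative with no $\gamma$ and positive with one. Thus $\tau=n$ whenever $\sigma$ contains no $\gamma$.
- If $\ell=-3L/2$, the final log-odds are negative with at most one $\gamma$ and positive with two. A history without $\gamma$ is then open up to length $n-2$ and settled at length $n-1$. Thus $\tau=n-1$ whenever $\sigma$ contains no $\gamma$.

Let $E_1$ be the event that $\sigma$ begins with $\alpha$, contains a $\beta$, and contains no $\gamma$. On $E_1$ we have $S_1>0>S_n$. The DM with $\ell=(n+1)L$ displays CB, and the DM with $\ell=-(n+1)L$ displays DB. The DMs with $\ell=-L/2$ and $\ell=(n+1)L$ polarize, because the lower belief falls and the higher one rises.

Let $E_2$ be the event that $\sigma$ ends with $\alpha$, contains a $\beta$, and contains no $\gamma$. On $E_2$ we have $S_{n-1}<S_n<0$, so the DM with $\ell=-3L/2$ overreacts.

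As $\eta\to0$,
$$P_B(E_1)=P_B(E_2)=y(1-\eta)^{n-1}-y^n\ \longrightarrow\ y-y^n .$$
The supremum of this limit over $y\in(0,1-\delta)$ is $\Phi_n(2-2\theta)$.

**Part iii).** As $\eta\to0$, both $P_A(E_1)$ and $P_A(E_2)$ tend to $y(1-\delta)^{n-1}-y^n$. Take $y=y_n$ and let $\delta\to0$. $\blacksquare$

### A.4 Proof of Proposition 3

Signals of length three and four require an additional estimate.

**Lemma 4.** *Let $m\in\{2,3\}$ and $y=1-b_m$. If $y+y^2\le1$, then $q_k\ge y^m$ for $1\le k\le m$.*

*Proof.* We have $y=g_1+\dots+g_m$. Expanding (1) and (3),
$$a_1=g_1,\qquad a_2=g_1^2+g_2,\qquad a_3=g_1^3+2g_1g_2+g_3,$$
$$q_1=g_1,\qquad q_2=g_1^2+2g_2,\qquad q_3=g_1^3+3g_1g_2+3g_3 .$$

*Case $m=2$.* Since $y^2-g_1^2\le2g_2$, we have $q_2\ge y^2$. If $q_1<y^2$, then (2) gives $1-y>(1-y^2)^2$. Dividing by $1-y$ yields $1>1+y(1-y-y^2)$, which contradicts the hypothesis.

*Case $m=3$.* The inequality $a_2\le a_1$ gives $g_2\le g_1(1-g_1)$. In particular, $g_2+3g_1\le g_1(4-g_1)\le3$. Therefore
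$$(g_1+g_2)^3-g_1^3-3g_1g_2=g_2\big[g_2(g_2+3g_1)-3g_1(1-g_1)\big]\le0 .$$
Together with $y^3-(g_1+g_2)^3\le3g_3$, this gives $q_3\ge y^3$.

Next, either of the inequalities $q_1<y^3$ and $q_2<y^3$ would imply
$$1-y>(1-y^{3/2})(1-y^3). \tag{9}$$
To verify this, note that $2y^{3/2}\le y+y^2\le1$.

- If $q_1<y^3$, then (2) gives $1-y>(1-y^3)^3$. Since $(1-y^3)^2\ge1-2y^3\ge1-y^{3/2}$, we obtain (9).
- If $q_2<y^3$, then $q_1\le\sqrt{q_2}<y^{3/2}$. The inequality $a_3\le a_2$ rearranges to $1-y\ge(1-q_1)(1-q_2)$, and we again obtain (9).

Dividing (9) by $1-y$ and using $1+y+y^2\le2$ gives
$$1>(1-y^{3/2})(1+y+y^2)\ge1+y+y^2-2y^{3/2}\ge1,$$
a contradiction. $\blacksquare$

**Part i).** As before, it suffices to consider state $A$. Let $m:=n-1$ and $\psi(z):=(1-z)^2+z^n$. Let $F$ be the probability that the DM does not appear to misread. The claim is that $F\ge\psi(z)$ for some $z\in[0,2-2\theta]$.

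Put $T:=\min\{\tau,m\}$. By Lemma 2, the DM does not appear to misread if $S_T$ and $R_T$ are both nonnegative or both negative. Given $T=k$ and the first $k$ components, $R_T$ is distributed as $S_{n-k}$. Hence
$$F\ge\mathbb E\Big[\mathbf 1\{S_T\ge0\}\,q_{n-T}+\mathbf 1\{S_T<0\}\,(1-q_{n-T})\Big]. \tag{10}$$

Let $y:=1-\max\{a_m,b_m\}$. By Lemma 1, $y\le2-2\theta$, so it is enough to find a suitable $z\le y$. Assume $a_m\le b_m$; the other case follows by exchanging sides. Define
$$u:=\min_{1\le k\le m}\min\{q_k,\,1-q_k\}.$$
By (2), $u\ge a_m$.

With probability $b_m=1-y$, all of $S_1,\dots,S_m$ are negative. The integrand in (10) is then at least $b_{n-T}\ge1-y$. Otherwise it is at least $u$. Therefore
$$F\ge(1-y)^2+y\,u. \tag{11}$$

If $m=1$, then $u\ge a_1=y$, so $F\ge\psi(y)$. For $m\ge2$, Proposition 1 gives $u\ge a_m\ge y-\Phi_m(y)$. In particular,
$$F\ge Q(y),\qquad\text{where } Q(z):=(1-z)^2+z(z-M_m)\ \text{ and }\ Q'(z)=4z-2-M_m .$$
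Let $\varphi:=(\sqrt5-1)/2$. The following cases cover all possibilities.

*Case 1: $y\le y_m$.* Here $\Phi_m(y)=y-y^m$, so $u\ge y^m$. By (11), $F\ge\psi(y)$.

*Case 2: $m\ge4$ and $y>y_m$.* Since $M_m=(1-1/m)y_m$, we have $Q'(y_m)=(3+1/m)y_m-2$. This is positive for $m=4$, because $y_4>0.62$. It is positive for $m\ge5$, because $(3/2)^{m-1}>m$ gives $y_m>2/3$. Hence $F\ge Q(y_m)=\psi(y_m)$.

*Case 3: $m\in\{2,3\}$ and $y\le\varphi$.* Here $y+y^2\le1$. For $k\le m$, Lemma 4 gives $q_k\ge y^m$, and (2) gives $1-q_k\ge1-y\ge y^2\ge y^m$. So $u\ge y^m$ and $F\ge\psi(y)$.

*Case 4: $m\in\{2,3\}$ and $y>\varphi$.* We have $M_2=1/4$ and $M_3=2/(3\sqrt3)$. In both cases $Q'(\varphi)>0$, so $F\ge Q(\varphi)$. For $m=2$,
$$Q(\varphi)>0.373>0.368875=\psi(0.55).$$
For $m=3$,
$$Q(\varphi)>0.2899>0.2896=\psi(0.6).$$
Both $0.55$ and $0.6$ are below $y$. This completes part i).

**Part ii).** Use the signal of Appendix A.3, with (8) in force. Give the DM prior log-odds $\ell=K-n\varepsilon>0$, and set $c_n=2$, so that she never reads the last component. The remaining costs will be chosen so that every optimal rule has two properties:

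(a) $\tau=1$ if $\sigma_1\ne\beta$;

(b) $\tau=n-1$ if $\sigma_1=\beta$ and $\sigma$ contains no $\gamma$.

For $n=2$ both hold already. Let $n\ge3$, and let $h$ range over the realizations of $n-2$ components. At belief $r$, the gross value of reading that many components is
$$W(r)=\sum_h\max\{rP_A(h),\,(1-r)P_B(h)\}-\max\{r,1-r\}.$$
This function is Lipschitz with constant $2$. For $r\ge1/2$,
$$W(r)=\sum_h\big[(1-r)P_B(h)-rP_A(h)\big]^+\le(1-r)D,\qquad D:=\sum_h\big[P_B(h)-P_A(h)\big]^+ .$$
Thus $W$ is nonincreasing on $[1/2,1]$, and $W(1/2)=D/2$. Restricting the last sum to realizations that begin with $\beta$ shows that $D\ge\delta$.

Let $r_\alpha$ and $r_\beta$ be her beliefs after a first component $\alpha$ and $\beta$. Then
$$W(r_\beta)-W(r_\alpha)\ \ge\ (r_\alpha-\tfrac12)\,\delta-2\,|r_\beta-\tfrac12| .$$
As $\eta\to0$, $r_\beta$ tends to $1/2$, while $r_\alpha$ has a limit above $1/2$. So $W(r_\beta)>W(r_\alpha)$ for small $\eta$. Choose $c_2$ strictly between these two values. Give components $3,\dots,n-1$, if there are any, a common cost $c>0$.

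After $\alpha$ or $\gamma$, further reading is worth at most $W(r_\alpha)<c_2$. This gives (a).

After $\beta$, reading through component $n-1$ yields a net gain of $W(r_\beta)-c_2-(n-3)c$, which is positive for small $c$. Now take any history of length between $2$ and $n-2$ that begins with $\beta$ and contains no $\gamma$. Its extensions to length $n-1$ have negative log-odds if they contain no $\gamma$, and positive log-odds otherwise. Reading through component $n-1$ therefore has positive gross value. For small $c$ she continues at all of these finitely many histories, which gives (b).

By (a), she displays CB on $E_1$. Let $E_3$ be the event that $\sigma$ begins with $\beta$, ends with $\alpha$, and contains no $\gamma$. On $E_3$ we have $S_{n-1}<S_n<0$, so by (b) she overreacts. The two events are disjoint, and as $\eta\to0$,
$$P_B(E_1)+P_B(E_3)\ \longrightarrow\ (y-y^n)+(1-y)y=2y-y^2-y^n .$$
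The supremum of this limit over $y\in(0,1-\delta)$ is $\Psi_n(2-2\theta)$.

**Part iii).** As $\eta\to0$,
$$P_A(E_1)+P_A(E_3)\ \longrightarrow\ y(1-\delta)^{n-1}-y^n+(1-y-\delta)(1-\delta)^{n-2}\,y .$$
Take the $y\in(0,1)$ that attains $\Psi_n(1)$, and let $\delta\to0$. $\blacksquare$
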